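# An Optimal Exponential Trade-off between Gradient Explosion and Representation Shrinkage, and Its Persistence at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinitely wide, layer-normalized network whose hidden representations do not shrink, the squared Jacobian norm is known to grow at least linearly with depth. We replace this estimate by an exponential one, with one explicit factor per layer. It is attained for every sequence of centred activations and every non-negative value of the maximal correlation. We then remove the infinite-width limit. With Gaussian parameters and Lipschitz activations, the inequality holds with high probability and with asymptotically the same exponent whenever the depth and the size of the data set are subexponential in the width. A mean-square version holds at every width of at least six and at every depth. The infinite-width bound extends to residual networks.

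## 1 Introduction

A deep network at initialization should keep different inputs apart without being too sensitive to small perturbations. The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as [GERS], shows that non-linearity puts these goals in conflict. For infinitely wide networks with layer normalization and layer-dependent activations, its main theorem is

$$\Big\|\frac{\partial z^{(L)}}{\partial z^{(0)}}\Big\|_{op}^2\ \ge\ \frac{(1-\rho_{\max})^2}{8}\sum_{l=1}^L\nu_l,\qquad \nu_l=\frac{\|\phi_l-\overline{\phi}_l\|_{\mathcal N}^2}{\|\phi_l'\|_{\mathcal N}^2}. \tag{1.1}$$

Here $\rho_{\max}\approx1$ means that some layer maps all inputs into a narrow cone, which is called *representation shrinkage*.

Section 5.1 of [GERS] asks for sharper bounds. It points out that (1.1) adds the contributions of the layers instead of multiplying them, and that it yields a shrinkage rate of only $L^{-1/2}$. A further restriction is that the width must tend to infinity before the depth. We address all three points.

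### 1.1 Related work

**Gradients and non-linearity:** Philipp et al. (2017) described the competition between exploding gradients, collapsing domains and near-linearity. The tangent-to-chord ratio that we call the gain is, on $[0,1]$, the square of the mean-field nonlinearity coefficient of Philipp (2021). The idea of multiplying it over layers comes from that work, and Remark 3 of [GERS] also mentions a chain-rule approach. For batch normalization, exponential explosion was shown at infinite width by Yang et al. (2019), and for worst-case weights by Soleymani et al. (2026).

**Correlation maps:** The mean-field recursion goes back to Poole et al. (2016), and its Hermite form to Daniely et al. (2016). Hayou et al. (2019) and Joudaki & Hofmann (2024) give convergence rates for identical layers. Liang & Tran-Bach (2020) identify compositional kernels with branching processes. For the latter, Kersting (2017) compares tangents and chords in varying environments.

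**Finite width:** For general activations, the kernel approximation of Daniely et al. (2016) needs width exponential in the depth. Hanin & Nica (2020) treat ReLU gradients at comparable depth and width, and Li et al. (2022) treat correlations for near-linear activations in that regime. Joudaki et al. (2023) obtain depth-independent estimates for batch normalization under an ergodicity assumption.

### 1.2 Contribution

Theorem 1 solves the extremal problem behind (1.1), and its proof is short. Most of the work goes into Theorems 2 and 3. To our knowledge they are the first finite-width forms of this trade-off for general, layer-dependent activations. Both allow arbitrary initialization variances and depths far larger than the width.

## 2 Set-up

### 2.1 Notation

For $v\in\mathbb R^n$, $\|v\|$ is the Euclidean norm and $|v|=\|v\|/\sqrt n$. As in [GERS], $\|\cdot\|_{op}$ is induced by $|\cdot|$. We write $\mathbb S_n=\{v\in\mathbb R^n:|v|=1\}$.

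Let $\|\phi\|_{\mathcal N}^2$ and $\operatorname{Var}\phi$ be the second moment and the variance of $\phi$ under the standard Gaussian law. Activations are non-constant and locally absolutely continuous, with $\|\phi\|_{\mathcal N},\|\phi'\|_{\mathcal N}<\infty$. Expand $\phi=\sum_k\hat\phi_kh_k$ in normalized Hermite polynomials, and call $\phi$ *centred* if $\hat\phi_0=0$. Then

$$\overline\phi=\hat\phi_0+\hat\phi_1h_1,\qquad \mathfrak C[\phi|\rho]=\sum_k\hat\phi_k^2\rho^k,\qquad \|\phi'\|_{\mathcal N}^2=\sum_kk\hat\phi_k^2,$$

where $\mathfrak C[\phi|\rho]=\mathbb E\,\phi(g)\phi(g')$ for standard Gaussians $g,g'$ of correlation $\rho$.

The *gain* of $\phi$ is

$$\Gamma_\phi(u)=\frac{u\,\|\phi'\|_{\mathcal N}^2}{\mathfrak C[\phi|1]-\mathfrak C[\phi|1-u]}\qquad(0<u\le1),$$

extended by $\Gamma_\phi(0)=1$ and by $\Gamma_\phi(u)=\Gamma_\phi(1)$ for $u>1$. We also use

$$\kappa_\phi=1-\frac{\operatorname{Var}\phi}{\|\phi'\|_{\mathcal N}^2}=\frac{\sum_{k\ge2}(k-1)\hat\phi_k^2}{\|\phi'\|_{\mathcal N}^2}.$$

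For the activation $\phi_l$ we write $\Gamma_l$ and $\kappa_l$. Note that $\kappa_l\ge\nu_l$.

### 2.2 Set-up

Inputs $z^{(0)}=x$ lie in $\mathbb S_{N_0}$, with $N_0\ge2$. The network is

$$y^{(l)}=\frac{W^{(l)}\phi_l(z^{(l-1)})}{\sqrt{N_{l-1}}}+b^{(l)},\qquad z^{(l)}=\frac{y^{(l)}}{|y^{(l)}|},\qquad \phi_1=\mathrm{id}.$$

Weights and biases are independent centred Gaussians with variances $\sigma_{l,w}^2>0$ and $\sigma_{l,b}^2\ge0$. Equivalently, $y^{(l)}=G_l\Psi_l(z^{(l-1)})$, where $G_l$ has independent standard Gaussian entries and

$$\Psi_l(z)=\big(\sigma_{l,w}\phi_l(z)/\sqrt{N_{l-1}},\ \sigma_{l,b}\big)\in\mathbb R^{N_{l-1}+1}.$$

If $\Psi_l(z)=0$, we feed $G_l$ a fixed unit vector instead. Put

$$N=\min_{l\ge1}N_l,\qquad J(x)=\frac{\partial z^{(L)}}{\partial z^{(0)}}(x),\qquad \rho_l(x,x')=\frac{z^{(l)}(x)\cdot z^{(l)}(x')}{N_l}.$$

At infinite width $\rho_l=P_l(\rho_{l-1})$, where

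$$P_l(\rho)=\frac{\sigma_{l,b}^2+\sigma_{l,w}^2\mathfrak C[\phi_l|\rho]}{\sigma_{l,b}^2+\sigma_{l,w}^2\mathfrak C[\phi_l|1]}.$$

We work with the distance $u=1-\rho\in[0,2]$ and define

$$Q_l(u)=1-P_l(1-u),\qquad m_l=P_l'(1),\qquad \Lambda=\prod_{l=1}^Lm_l,\qquad D_l=\max_{u\in[0,2]}Q_l\circ\dots\circ Q_1(u),$$

with $D_0=2$. The maximal correlation of [GERS, Appendix A.1] is given by $1-\rho_{\max}=\min_{1\le l\le L}D_l$.

Inequality (1.1) is obtained there by bounding $\Lambda$, the infinite-width squared Jacobian norm. Appendix A.3 verifies the standard fact that, for fixed $N_0$, $L$ and $x$,

$$\|J(x)\|_{op}^2\to\Lambda\quad\text{in probability as }N\to\infty. \tag{2.1}$$

**Observation 1.**

*(a) The gain $\Gamma_l$ is non-decreasing, and $1/\Gamma_l(u)\le1-\kappa_l\min(u,1)$.*

*(b) The function $\overline Q_l(u)=m_lu/\Gamma_l(u)$ is non-decreasing. It equals $Q_l$ on $[0,1]$ and is at least $Q_l$ on $[0,2]$.*

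*Proof.* With $r=\max(1-u,0)$,

$$\frac1{\Gamma_\phi(u)}=\frac{\sum_{k\ge1}\hat\phi_k^2(1+r+\dots+r^{k-1})}{\sum_{k\ge1}k\hat\phi_k^2}.$$

The bracket is non-decreasing in $r$ and at most $k-(k-1)(1-r)$, which gives (a).

Next, $Q_l(u)$ is a positive multiple of $\sum_k\hat\phi_k^2(1-(1-u)^k)$. On $[0,1]$ it increases and equals $\overline Q_l$ by definition. For $u\in[1,2]$ and $k\ge1$ we have $(1-u)^k\ge1-u$, so $Q_l(u)\le uQ_l(1)=\overline Q_l(u)$. $\square$

## 3 Main result

**Theorem 1 (infinite width).** *Let $d=1-\rho_{\max}$ and $\delta=\min(d,1)$. For all activations and variances,*

$$\Lambda\ \ge\ \frac{D_L}{2}\prod_{l=1}^L\Gamma_l(D_{l-1})\ \ge\ \frac d2\prod_{l=1}^L\Gamma_l(d)\ \ge\ \frac d2\prod_{l=1}^L\frac1{1-\delta\kappa_l}\ \ge\ \frac d2\exp\Big(\delta\sum_{l=1}^L\nu_l\Big). \tag{3.1}$$

*Conversely, take any centred activations and any $d\in(0,1]$, or any odd activations and any $d\in(0,2]$. Then there are variances for which $1-\rho_{\max}=d$ and $\Lambda=\frac d2\prod_l\Gamma_l(d)$.*

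Full proofs are in Appendix A. Writing $S=\sum_l\nu_l$, we note four consequences.

1. **It implies (1.1).** Since $\delta\ge d/2$, the linear term of the exponential alone gives twice the right side of (1.1).

2. **It is optimal in the variables of (1.1).** For quadratic activations, $\kappa_l=\nu_l$ and Observation 1(a) is an equality. Centred quadratics realize every possible value $\nu_l\in[0,\frac12]$. So for $\rho_{\max}\ge0$, the best bound in terms of $\rho_{\max}$ and the $\nu_l$ is exactly $\frac d2\prod_l(1-d\nu_l)^{-1}$.

3. **Bounded gradients force faster shrinkage.** If $\Lambda\le B$ and $S>0$, then $e^{\delta S}-1\le\delta Se^{\delta S}\le2BS$. Hence $\delta\le\log(1+2BS)/S$. Section 4 shows that the logarithm is needed.

4. **At criticality the logarithm disappears.** If every $m_l\le1$, then (A.1) and Observation 1(a) give $1/D_l\ge1/D_{l-1}+\nu_l/2$. Hence $d\le2/(1+S)$.

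*Sketch of proof.* Layer $l$ multiplies infinitesimal distances by $m_l$, but it multiplies the diameter $D_{l-1}$ by at most $m_l/\Gamma_l(D_{l-1})$. Keeping the diameter from shrinking therefore costs a factor $\Gamma_l$ in the Jacobian. Equality holds when the biases keep the diameter constant. $\square$

We now turn to finite networks. Call the activations *$A$-regular* if $\operatorname{Lip}(\phi_l)^2\le A\operatorname{Var}\phi_l$ for all $l$. Any finite collection of Lipschitz activations, such as ReLU, tanh, erf and GELU, is $A$-regular for some $A$. Throughout, $C$ and $c$ denote positive constants that depend only on $A$.

**Theorem 2 (finite width, high probability).** *Let the activations be $A$-regular, and let $\mathcal X$ be a set of $M\ge2$ inputs. Define the realized diameters*

$$\hat D_l=\max_{x,x'\in\mathcal X}\big(1-\rho_l(x,x')\big).$$

*Let $\varepsilon,\beta\in(0,1)$, and suppose that $t=\log(ML/\beta)\le cN$. With probability at least $1-\beta$, every $x\in\mathcal X$ satisfies*

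$$\|J(x)\|_{op}^2\ \ge\ \exp\Big(-2\varepsilon-\frac{CtL}{\varepsilon N}\Big)\,\frac{\hat D_L}{\hat D_0}\prod_{l=1}^L\Gamma_l\big(e^{-\varepsilon}\hat D_{l-1}\big). \tag{3.2}$$

If $t=o(N)$, the choice $\varepsilon=\sqrt{t/N}$ recovers the first inequality of (3.1) with a vanishing loss per layer.

*Sketch of proof.* Each layer obeys the mean-field upper bound up to a random factor close to 1, uniformly over all distances. We do not try to follow the mean-field trajectory. Instead we store the random errors of each pair in a queue that drains at a small constant rate. With high probability no queue exceeds $\varepsilon$, and the corrected distances obey a deterministic recursion. $\square$

**Remark 1.** A loss exponential in $L/N$ is unavoidable. Take linear activations, no biases, hidden widths $N$, $N_0=2$ and $\mathcal X=\{x,-x\}$. Then $\hat D_l=2$ and $\Gamma_l=1$. By (A.3), $\log\|J(x)\|_{op}^2$ is a sum of $L$ independent copies of $\log(\chi^2_{N-1}/\chi^2_N)$. Each has mean at most $-1/N$ and variance $O(1/N)$. So if $L/N\to\infty$, then $\|J(x)\|_{op}^2\le e^{-L/2N}$ with probability tending to one.

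In mean square there is no such loss, and no restriction on the depth. For a Lipschitz map $F$ on $\mathbb S_n$, define the energy $\mathcal E(F)=\mathbb E\|DF(a)v\|^2$, where $(a,v)$ is a uniformly random orthogonal pair in $\mathbb S_n$. Let $\overline F$ be the best affine approximation of $F$ in $L^2(\mathbb S_n)$. The non-linearity of a finite layer is

$$\eta_l=1-\frac{\mathcal E(\overline{\Phi}_l)}{\mathcal E(\Phi_l)}\in[0,1],\qquad\Phi_l=\frac{\Psi_l}{\|\Psi_l\|},$$

with $\eta_l=0$ if $\Phi_l$ is constant. It vanishes only when $\Phi_l$ is affine on the sphere.

**Theorem 3 (fixed width, any depth).** *Let $N\ge6$. Suppose that the activations are locally Lipschitz and that no $\Psi_l$ vanishes on its sphere (for example, $\sigma_{l,b}>0$). Draw $x',x''$ independently from any input distribution that is not a point mass. Let $s_l=\mathbb E[1-\rho_l(x',x'')]$, averaged over data and parameters. Then for every $L$ and every input $x$,*

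$$\mathbb E\|J(x)\|_{op}^2\ \ge\ \frac{s_L}{s_0}\prod_{l=1}^L\frac1{1-\eta_ls_{l-1}/2}. \tag{3.3}$$

*For $A$-regular activations, $\eta_l\ge\kappa_l+\nu_l-C/\sqrt N$, whatever the variances.*

The number $s_l\le1$ is the expected variance of the representation at layer $l$. For $A$-regular activations and $s=\min_ls_l$ we obtain

$$\mathbb E\|J(x)\|_{op}^2\ \ge\ s\exp\Big(s\sum_{l}\big(\nu_l-C/\sqrt N\big)_+\Big).$$

Suppose the $\nu_l$ with $l\ge2$ are bounded below. Then at one fixed, sufficiently large width, bounded mean-square gradients force $s=O(\log L/L)$ as $L\to\infty$.

Finally, consider the residual networks of [GERS, Theorem 2]. By equation (A.10) of that paper, their correlation maps are

$$P_l(\rho)=\frac{\rho+\sigma_l^2\mathfrak C[\phi_l|\rho]}{1+\sigma_l^2\|\phi_l\|_{\mathcal N}^2}.$$

Define $\Lambda$, $d$ and $\delta$ from these maps as before.

**Theorem 4 (residual networks).** *At infinite width,*

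$$\Lambda\ \ge\ \frac d2\prod_{l=1}^L\Big(1-\delta\,\frac{\sigma_l^2\|\phi_l-\overline\phi_l\|_{\mathcal N}^2}{1+\sigma_l^2\|\phi_l'\|_{\mathcal N}^2}\Big)^{-1}.$$

## 4 Applications of Theorem 1

We evaluate the bound using the covariances in [GERS, Appendix B]. For $0<d\le1$ and $\vartheta=\arccos(1-d)$,

$$\Gamma_{\rm erf}(d)=\frac{2d/\sqrt5}{\arcsin\frac23-\arcsin\frac{2(1-d)}3},\qquad \Gamma_{\rm ReLU}(d)=\Big(1-\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi d}\Big)^{-1}.$$

Take an embedding followed by 100 erf layers, with $\rho_{\max}=\frac12$. The right side of (1.1) is about $0.22$. The true minimum of $\Lambda$ over all variances is $\frac14\Gamma_{\rm erf}(\frac12)^{100}\approx2.3\times10^5$.

Now fix a budget $\Lambda\le B$. For one repeated centred activation and large $L$, the largest achievable $d$ solves $(L-1)\log\Gamma(d)=\log(2B/d)$. As $d\to0$,

$$\log\Gamma_{\rm erf}(d)\sim\tfrac25d,\qquad \log\Gamma_{\rm ReLU}(d)\sim\tfrac{2\sqrt2}{3\pi}\sqrt d.$$

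The best achievable values are therefore

$$1-\rho_{\max}\sim\frac52\cdot\frac{\log L}L\quad(\text{erf}),\qquad 1-\rho_{\max}\sim\frac{9\pi^2}2\Big(\frac{\log L}L\Big)^2\quad(\text{centred ReLU}).$$

The gain is unchanged by adding a constant to $\phi$, so the second rate is also an upper bound for ordinary ReLU. Thus no choice of variances with bounded $\Lambda$ beats the known critical rates $L^{-1}$ and $L^{-2}$ by more than these logarithmic factors.

## 5 Discussion

### 5.1 Implications and limitations

The trade-off is exponential, and it persists in networks much deeper than they are wide.

Theorem 1 uses only the maps $P_l$, so its bound on $\Lambda$ applies to any weight distribution with the same mean-field limit. Theorems 2 and 3 use Gaussian parameters, and we do not claim that their constants are optimal. Theorem 2 measures shrinkage on a finite data set, and Theorem 3 concerns expectations. Residual networks are treated only at infinite width.

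### 5.2 Remedying strategies

Fix centred activations and a target $d_0\in(0,1]$. By Theorem 1, variances with $\Lambda\le B$ and $1-\rho_{\max}\ge d_0$ exist if and only if

$$\sum_l\log\Gamma_l(d_0)\le\log(2B/d_0).$$

The affordable total non-linearity is logarithmic in $B$, whereas (1.1) allowed it to be linear. Tolerating larger gradients therefore buys little depth. Making the layers closer to linear, for instance with small residual branches, is much more effective.

## A Proof details

### A.1 Proofs of Theorems 1 and 4

**The inequality.** Observation 1(b) gives

$$0<D_l\le\max_{0\le u\le D_{l-1}}Q_l(u)\le\overline Q_l(D_{l-1})=\frac{m_lD_{l-1}}{\Gamma_l(D_{l-1})}. \tag{A.1}$$

Multiplying over $l$ proves the first inequality of (3.1). The others follow from $D_l\ge d$, Observation 1(a) and $\kappa_l\ge\nu_l$.

**Equality.** Adding a bias multiplies the bias-free $Q_l$ and $m_l$ by a common factor, which can be any number in $(0,1]$. Also $\Gamma_1\equiv1$.

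Let the activations be centred and $d\le1$. Choose the first bias so that $m_1=d/2$, which gives $D_1=d$. For $l\ge2$, the bias-free map has $Q_l(1)=1$, so $m_l=\Gamma_l(1)$ and $Q_l(d)=d\,\Gamma_l(1)/\Gamma_l(d)\ge d$. We can therefore choose the bias so that $Q_l(d)=d$. With this choice $D_l=d$ and $m_l=\Gamma_l(d)$, as required.

Let the activations be odd and $1<d\le2$. Without biases, $Q_l(2)=2$ and $m_l=\Gamma_l(1)=\Gamma_l(d)$. Add a bias to the last layer only, with factor $d/2$. Then $D_l=2$ for $l<L$ and $D_L=d$, and $\Lambda$ has the required value.

**Residual networks.** The residual map $P_l$ is the bias-free correlation map of an activation $\psi$ with $\hat\psi_1^2=1+\sigma_l^2\hat\phi_{l,1}^2$ and $\hat\psi_k=\sigma_l\hat\phi_{l,k}$ for $k\ne1$. The number $\kappa_\psi$ is at least the fraction in Theorem 4. The proof of (3.1) did not use $\phi_1=\mathrm{id}$, so it applies. $\square$

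### A.2 Averages over a random frame

A *frame* is a uniformly random orthogonal pair $(a,v)$ in $\mathbb S_n$. For measurable $f:\mathbb R^2\to\mathbb R$, put $R_f=\frac1n\sum_if(a_i,v_i)$. Let $\langle f\rangle$ be the mean of $f$ under the standard Gaussian law on $\mathbb R^2$.

**Lemma 1.** *If $f$ is Gaussian-integrable, then $R_f\to\langle f\rangle$ in probability as $n\to\infty$. If $|f(\alpha,\gamma)|\le K(1+\alpha^2+\gamma^2)$ and $n\ge8$, then, with absolute constants,*

$$\mathbb P\big(|R_f-\langle f\rangle|>Kr\big)\le Ce^{-cn\min(r,r^2)},$$

$$\mathbb E(R_f-\langle f\rangle)^2\le\frac{CK^2}n,\qquad|\mathbb ER_f-\langle f\rangle|\le\frac{CK}n.$$

*Proof.* A frame is a standard Gaussian $n\times2$ matrix $X$ conditioned on $X^TX=nI$. For $k\le n-2$, a block $X_k$ of $k$ rows has the classical density (see Diaconis et al., 1992)

$$\frac{\omega_{n-k}(nI-X_k^TX_k)}{\omega_n(nI)},\qquad\omega_j(\Sigma)=\frac{(\det\Sigma)^{(j-3)/2}e^{-\operatorname{tr}\Sigma/2}}{4\pi\,(j-2)!}\,\mathbf 1_{\Sigma\succ0},$$

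relative to the Gaussian law. Here $\omega_j$ is the $2\times2$ Wishart density.

For $j\ge4$, $\omega_j$ is maximal at $(j-3)I$. Stirling's formula gives $\sup\omega_j\le Cj^{-3/2}$ and $\omega_n(nI)\ge cn^{-3/2}$. So for $k\le\lceil n/2\rceil$ the relative density is bounded by an absolute constant.

Split the rows into two halves. For each half, probabilities are at most a constant times those for independent Gaussian rows. The weak law of large numbers gives the convergence, and Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives the tail bound. Integrating the tail gives the second moment.

For a single row of squared length $\varrho$, the relative density is

$$q=\big(1-\tfrac2n\big)\big(1-\tfrac\varrho n\big)_+^{(n-4)/2}e^{\varrho/2}.$$

It is maximal at $\varrho=4$, so $q\le e^{8/n}$. Both laws give $1+\varrho$ the mean 3. Hence

$$|\mathbb ER_f-\langle f\rangle|\le K\big\langle|q-1|(1+\varrho)\big\rangle=2K\big\langle(q-1)_+(1+\varrho)\big\rangle\le6K(e^{8/n}-1).\qquad\square$$

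Call a random variable $R$ *tame* if

$$|\mathbb ER-1|\le C/N\qquad\text{and}\qquad\mathbb P(|R-1|>r)\le Ce^{-cN\min(r,r^2)}\quad\text{for all }r>0.$$

By Lemma 1, $R_f$ is tame when $\langle f\rangle=1$, $K\le C$ and $n\ge N\ge8$. The variables $\chi^2_n/n$ and $\chi^2_{n-1}/n$ with $n\ge N$ are also tame.

**Lemma 2.** *Let $R_1,\dots,R_6$ be tame, with arbitrary dependence, and let $e_1,\dots,e_6\in[-1,1]$. Let $\hat R_j$ be $R_j$ clipped to $[\frac12,2]$, and put $\xi=\sum_je_j\log\hat R_j$. Then no clipping occurs outside an event of probability $Ce^{-cN}$, and $\mathbb Ee^{p\xi}\le e^{Cp^2/N}$ for all $p\ge1$.*

*Proof.* The first claim is the tail bound at $r=\frac12$.

We have $|\log\hat R-(R-1)|\le C(R-1)^2$, so $|\mathbb E\log\hat R|\le C/N$. Also $|\log\hat R|\le\min(2|R-1|,\log2)$, so $\mathbb P(|\log\hat R|>r)\le Ce^{-cNr^2}$ for all $r$. The moment generating function bound for centred sub-Gaussian variables then gives

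$$\mathbb Ee^{\lambda\log\hat R}\le e^{C(|\lambda|+\lambda^2)/N}\qquad\text{for all real }\lambda.$$

Hölder's inequality with six factors completes the proof. $\square$

### A.3 One finite layer

Let $\mathcal F_0$ be trivial, and let $\mathcal F_l$ be generated by $G_1,\dots,G_{l-1}$ and $G_l^TG_l$. This is a filtration. Inner products between layer-$l$ representations and their derivatives are $\mathcal F_l$-measurable. Given $\mathcal F_l$, the law of $G_l$ is invariant under left multiplication by orthogonal matrices. This has two consequences for $l\ge2$, conditionally on $\mathcal F_{l-1}$.

- **Pairs.** For two inputs let $u_l=1-\rho_l$. Their representations at layer $l-1$ have the law of $a\cos\vartheta\pm v\sin\vartheta$, where $(a,v)$ is a frame and $2\sin^2\vartheta=u_{l-1}$.
- **Tangents.** Let $\tau_l$ be the derivative of $z^{(l)}$ at $x$ in a fixed direction $\tau_0$ with $|\tau_0|=1$. We set it to zero from the first layer at which $\Psi_l$ vanishes. If $\tau_{l-1}\ne0$, then $(a,v)=(z^{(l-1)},\tau_{l-1}/|\tau_{l-1}|)$ is a frame.

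Hidden coordinates have densities, so the activations are almost surely differentiable where they are evaluated.

Fix a layer and drop its index, writing $n=N_{l-1}$ and $n'=N_l$. Rescaling $\Psi$ does not change the network. We may therefore absorb $\sigma_w$ into $\phi$ and assume $\|\phi\|_{\mathcal N}^2+\sigma_b^2=1$, so that $m=\|\phi'\|_{\mathcal N}^2$. For $A$-regular activations,

$$\operatorname{Lip}(\phi)^2\le A\operatorname{Var}\phi\le A\min(1,m),\qquad|\phi(\alpha)|\le C(1+|\alpha|),\qquad\overline Q(u)\ge u\operatorname{Var}\phi. \tag{A.2}$$

The last bound follows from $\Gamma(u)\le\Gamma(1)=m/\operatorname{Var}\phi$.

Let $\Psi=\Psi(a)$ and $\dot\Psi=D\Psi(a)v$, and let $w$ be the component of $\dot\Psi$ orthogonal to $\Psi$. Differentiating the normalization gives $|\tau_l|/|\tau_{l-1}|=\|\Pi Gw\|/\|G\Psi\|$, where $\Pi$ projects onto the orthogonal complement of $G\Psi$. Given the earlier layers, $Gw$ and $G\Psi$ are independent Gaussian vectors. Therefore

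$$\frac{|\tau_l|^2}{|\tau_{l-1}|^2}=\frac{\|w\|^2}{\|\Psi\|^2}\cdot\frac UV,\qquad\frac{\|w\|^2}{\|\Psi\|^2}=\|D\Phi(a)v\|^2=m\Big(\frac XY-\frac{T^2}{Y^2}\Big). \tag{A.3}$$

Here $n'U\sim\chi^2_{n'-1}$ and $n'V\sim\chi^2_{n'}$ are independent of each other and of the earlier layers, and

$$X=\frac1n\sum_i\frac{\phi'(a_i)^2v_i^2}m,\qquad Y=\sigma_b^2+\frac1n\sum_i\phi(a_i)^2,\qquad T=\frac1n\sum_i\frac{\phi(a_i)\phi'(a_i)v_i}{\sqrt m}.$$

These three averages have Gaussian means $1$, $1$ and $0$. Whenever a chi-squared factor is attached to a zero vector, we define it using a substitute unit vector, chosen orthogonal to $\Psi$ in the case of $w$.

In the first layer (A.3) holds with $(a,v)=(x,\tau_0)$. There $X=Y=1$ and $T=\sqrt{m_1}\,x\cdot\tau_0/N_0$.

*Proof of (2.1).* The first part of Lemma 1 and (A.3) give

$$|J\tau_0|^2\to\Lambda\big(1-m_1(x\cdot\tau_0/N_0)^2\big)$$

in probability, for each $\tau_0$. In fixed dimension, pointwise convergence of quadratic forms implies convergence of their maxima on the sphere. The limiting maximum is $\Lambda$. $\square$

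From now on we take $\tau_0\perp x$.

**Lemma 3.** *Let the activations be $A$-regular and $N\ge8$. For each pair of inputs, and for each $(x,\tau_0)$, there are adapted sequences $\xi_l$ and $\zeta_l$, respectively, such that*

$$\mathbb E[e^{p\xi_l}|\mathcal F_{l-1}]\le e^{C_1p^2/N},\qquad\mathbb E[e^{p\zeta_l}|\mathcal F_{l-1}]\le e^{C_1p^2/N}\qquad(p\ge1),$$

*with $C_1=C_1(A)$. Moreover, for each $l$, outside an event of probability $Ce^{-cN}$,*

$$u_l\le e^{\xi_l}\,\overline Q_l(u_{l-1}),\qquad|\tau_l|^2\ge e^{-\zeta_l}m_l|\tau_{l-1}|^2. \tag{A.4}$$

*Proof.* Condition on $\mathcal F_{l-1}$. If $u=u_{l-1}=0$, set $\xi_l=0$. If $\tau_{l-1}=0$, set $\zeta_l=0$.

*Pairs.* Let $\Psi_\pm$ be the two feature vectors and $y_\pm=G\Psi_\pm$. Define

$$R_1=\frac{\|\Psi_+-\Psi_-\|^2}{2\overline Q(u)}+1-\frac{Q(u)}{\overline Q(u)},\qquad R_2=\|\Psi_+\|^2,\qquad R_3=\|\Psi_-\|^2.$$

For $l=1$ all three equal 1. For $l\ge2$ they are frame averages with Gaussian mean 1. By (A.2),

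$$\frac{\big(\phi(a_i\cos\vartheta+v_i\sin\vartheta)-\phi(a_i\cos\vartheta-v_i\sin\vartheta)\big)^2}{2\overline Q(u)}\le\frac{\operatorname{Lip}(\phi)^2\,u\,v_i^2}{\overline Q(u)}\le Av_i^2.$$

Together with the growth bound in (A.2), this shows that $R_1,R_2,R_3$ are tame, uniformly in $u$.

Let $R_4,R_5,R_6$ be the ratios $\|Gh\|^2/(n'\|h\|^2)$ for $h=\Psi_+-\Psi_-$, $h=\Psi_+$ and $h=\Psi_-$. Each has law $\chi^2_{n'}/n'$. When no clipping occurs, $Q\le\overline Q$ gives

$$u_l\le\frac{\|y_+-y_-\|^2}{2\|y_+\|\|y_-\|}\le\overline Q(u)\,\frac{R_1R_4}{\sqrt{R_2R_3R_5R_6}}.$$

Lemma 2 supplies $\xi_l$.

*Tangents.* By (A.2), the six variables $X$, $Y$, $1\pm2T$, $U$ and $V$ are tame. When $X,Y\ge\frac12$, we have $T^2/Y\le4XT^2$, so (A.3) gives

$$\frac{|\tau_l|^2}{|\tau_{l-1}|^2}\ge m\,\frac{X(1-2T)(1+2T)U}{YV}.$$

Lemma 2 supplies $\zeta_l$. All factors depend only on the earlier layers and on $G^TG$, so both sequences are adapted. $\square$

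### A.4 Proof of Theorem 2

Since $t\ge\log2$, the hypothesis $t\le cN$ lets us assume that $N$ is large. Set $p=4t/\varepsilon\ge1$ and $\theta=C_1p/N$. Choose one tangent direction at each data point.

By Lemma 3 and Markov's inequality, for any pair and any $k\le l$,

$$\mathbb P\Big(\sum_{j=k}^l(\xi_j-\theta)>\varepsilon\Big)\le e^{-p\varepsilon}=e^{-4t}.$$

The same bound holds for $\sum_{j=1}^L(\zeta_j-\theta)$ at any data point. There are at most $M^2L^2$ such events, so their total probability is at most $\beta/4$. The exceptional events for (A.4) have total probability at most $CM^2Le^{-cN}$. This is at most $\beta/2$ if the constant in the hypothesis is small enough. We work outside all these events.

The tangent estimates give

$$\|J(x)\|_{op}^2\ge|\tau_L|^2\ge e^{-\varepsilon-\theta L}\Lambda\qquad(x\in\mathcal X). \tag{A.5}$$

For each pair, define a queue by the recursion of Lindley (1952):

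$$q_0=0,\qquad q_l=\max(0,\ q_{l-1}+\xi_l-\theta).$$

Each $q_l$ is either zero or a sum $\sum_{j=k}^l(\xi_j-\theta)$, so $0\le q_l\le\varepsilon$.

Put $\tilde u_l=e^{-q_l}u_l$. Using (A.4), then $\xi_l-q_l\le\theta-q_{l-1}$, and finally $\tilde u_{l-1}\le u_{l-1}$ with the monotonicity of $\Gamma_l$, we get

$$\tilde u_l\le e^{\xi_l-q_l}\frac{m_lu_{l-1}}{\Gamma_l(u_{l-1})}\le e^\theta\frac{m_l\tilde u_{l-1}}{\Gamma_l(u_{l-1})}\le e^\theta\,\overline Q_l(\tilde u_{l-1}).$$

All pairs now obey the same monotone recursion. Let $\tilde D_l$ be the maximum of $\tilde u_l$ over pairs. Then $\tilde D_0=\hat D_0$ and $\tilde D_l\ge e^{-\varepsilon}\hat D_l$. By Observation 1,

$$\tilde D_l\le e^\theta\,\overline Q_l(\tilde D_{l-1})\le\frac{e^\theta m_l\tilde D_{l-1}}{\Gamma_l(e^{-\varepsilon}\hat D_{l-1})}.$$

Iterating this inequality gives

$$\Lambda\ge e^{-\varepsilon-\theta L}\,\frac{\hat D_L}{\hat D_0}\prod_{l=1}^L\Gamma_l(e^{-\varepsilon}\hat D_{l-1}).$$

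Combining it with (A.5) and $2\theta L=8C_1tL/(\varepsilon N)$ proves (3.2). $\square$

### A.5 Proof of Theorem 3

Spherical harmonics now take the place of Hermite polynomials. Yang et al. (2019) used such expansions on the sphere of batch statistics, whereas our sphere is that of the neurons in one layer.

We need the following standard facts (see Dai & Xu, 2013). Let $Z_k^{(n)}$ be the Gegenbauer polynomial of degree $k$ for the sphere in $\mathbb R^n$, normalized by $Z_k^{(n)}(1)=1$. Put $\lambda_k=k(k+n-2)/(n-1)$. For a Lipschitz map $F$ on $\mathbb S_n$, let $b_k$ be the mean squared norm of its harmonic component of degree $k$. Then

$$\mathcal E(F)=\sum_k\lambda_kb_k,\qquad\mathcal E(\overline F)=b_1.$$

For a uniformly random pair $z,z'$ with correlation $\rho$,

$$\tfrac12\mathbb E\|F(z)-F(z')\|^2=\sum_kb_k\big(1-Z_k^{(n)}(\rho)\big).$$

Further, $(Z_k^{(n)})'=\lambda_kZ_{k-1}^{(n+2)}$. Finally, Laplace's formula states that

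$$Z_j^{(n+2)}(r)=\mathbb E\big(r+i\omega\sqrt{1-r^2}\big)^j,$$

where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{n+1}$.

**Lemma 4.** *Let $n\ge6$, and let $u\in[0,2]$ be random with mean $s\le1$. Then for all $k\ge2$,*

$$\mathbb E\big[1-Z_k^{(n)}(1-u)\big]\le\lambda_k(s-s^2/2).$$

*Proof.* For $k=2$ we have $1-Z_2^{(n)}(1-u)=\lambda_2(u-u^2/2)$, and Jensen's inequality applies.

For $k\ge3$, the complex number in Laplace's formula has modulus at most 1, so

$$Z_{k-1}^{(n+2)}(r)\le\mathbb E\big[r^2+(1-r^2)\omega^2\big]=1-\tfrac n{n+1}(1-r^2).$$

Integrating over $[1-u,1]$ gives

$$1-Z_k^{(n)}(1-u)\le\lambda_k\big(u-\tfrac67g(u)\big),\qquad g(u)=u^2-\tfrac13u^3.$$

Let $g_*=g$ on $[0,\frac12]$, and let $g_*(u)=\frac34u-\frac16$ on $[\frac12,2]$. The linear piece is the tangent to $g$ at $\frac12$, so $g_*$ is convex. It lies below $g$, because

$$g(u)-\tfrac34u+\tfrac16=\tfrac13(2-u)\big(u-\tfrac12\big)^2.$$

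We claim that $g_*(s)\ge\frac7{12}s^2$ on $[0,1]$. This is immediate for $s\le\frac12$. On $[\frac12,1]$ the difference is concave and non-negative at both ends. Jensen's inequality now gives $\frac67\mathbb Eg(u)\ge\frac67g_*(s)\ge s^2/2$. $\square$

**Proof of (3.3).** Because $x'$ and $x''$ are independent and identically distributed,

$$s_l=1-\mathbb E\big|\mathbb E_{x'}z^{(l)}(x')\big|^2\le1.$$

Let $\Phi',\Phi''$ be the unit feature vectors of the two inputs at layer $l$. For $l\ge2$, condition on the inputs and on $\mathcal F_{l-1}$. The incoming pair is then uniform with correlation $1-u_{l-1}$. Averaging the harmonic expansion and applying Lemma 4, we get

$$\mathbb E[1-\Phi'\cdot\Phi'']\le b_1s_{l-1}+\sum_{k\ge2}\lambda_kb_k\Big(s_{l-1}-\frac{s_{l-1}^2}2\Big)=\mathcal E(\Phi_l)\,s_{l-1}\Big(1-\frac{\eta_ls_{l-1}}2\Big). \tag{A.6}$$

For $l=1$ the map $\Phi_1$ scales all squared distances by the same factor, so (A.6) is an equality with $\eta_1=0$.

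Given the earlier layers, $g'=G_l\Phi'$ and $g''=G_l\Phi''$ are standard Gaussian vectors with correlation $r=\Phi'\cdot\Phi''$. The map $H(g)=g/\|g\|$ belongs to the Gaussian Sobolev space, with

$$\mathbb E\|DH\|_F^2=\mathbb E\frac{N_l-1}{\|g\|^2}=\frac{N_l-1}{N_l-2}.$$

Let $c_k$ be the mean squared norm of its Hermite component of degree $k$. The conditional mean of $1-\rho_l$ is

$$\tfrac12\mathbb E\|H(g')-H(g'')\|^2=\sum_kc_k(1-r^k)\le(1-r)\sum_kkc_k=(1-r)\frac{N_l-1}{N_l-2}.$$

Put $\mu_l=\mathcal E(\Phi_l)\frac{N_l-1}{N_l-2}$. Combining the last display with (A.6) gives

$$s_l\le\mu_ls_{l-1}(1-\eta_ls_{l-1}/2).$$

The same number $\mu_l$ governs tangent vectors exactly. Indeed, $\mathbb E[U/V]=\frac{N_l-1}{N_l-2}$ in (A.3), so $\mathbb E|\tau_l|^2=\mu_l\,\mathbb E|\tau_{l-1}|^2$. Hence $\mathbb E\|J(x)\|_{op}^2\ge\prod_l\mu_l$. Iterating the bound on $s_l$ proves (3.3).

**The estimate of $\eta_l$.** Both $\eta_1$ and $\kappa_1+\nu_1$ vanish, and the claim is trivial for bounded $n=N_{l-1}$. So let $l\ge2$ and let $n$ be large. We use the normalization of Appendix A.3.

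The quantity $X/Y-T^2/Y^2$ in (A.3) is at least $1-C(|X-1|+|Y-1|+|T|)$. This follows by expansion when the bracket is small, and from non-negativity otherwise. By Lemma 1,

$$\mathcal E(\Phi)\ge m(1-C/\sqrt n). \tag{A.7}$$

Next, $\|\Phi-\Psi\|=|1-\sqrt Y|\le|1-Y|$. The function $\phi(\alpha)^2-\phi(0)^2$ satisfies the hypothesis of Lemma 1 with $K=C\sqrt m$, so

$$\mathbb E\|\Phi-\Psi\|^2\le Cm/n.$$

The coordinates $a_j$ form an orthonormal basis of the harmonics of degree one, and $\mathbb E\,\phi(a_i)a_j=0$ for $i\ne j$. Hence $b_1(\Psi)=(\mathbb E\,\phi(a_1)a_1)^2$. Lemma 1, applied to $(\phi(\alpha)-\phi(0))\alpha$, gives

$$|\mathbb E\,\phi(a_1)a_1-\hat\phi_1|\le C\sqrt m/n.$$

Orthogonal projection is a contraction, so

$$\sqrt{b_1(\Phi)}\le|\hat\phi_1|+C\sqrt{m/n}. \tag{A.8}$$

Since $\hat\phi_1^2\le m$, (A.7) and (A.8) give

$$\eta_l=1-\frac{b_1(\Phi)}{\mathcal E(\Phi)}\ \ge\ 1-\frac{\hat\phi_1^2}m-\frac C{\sqrt n}=\kappa_l+\nu_l-\frac C{\sqrt n}.\qquad\square$$
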